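# Sharp truncation errors for hierarchies of discrete random structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional samplers for hierarchical Dirichlet and NRMI-PY processes often truncate the stick-breaking process at the root after $H$ atoms. Lijoi, Prünster and Rigon (2020) bounded the expected total variation error by the mean discarded mass. We show that the same truncated prior is more accurate than this bound suggests: for any fixed number $d$ of groups, a different coupling has an error of smaller order. For $d\ge2$, we determine the error of the best coupling up to constants that depend on neither $d$ nor $H$. This requires a second moment condition, which Dirichlet, Pitman–Yor and normalized generalized gamma groups satisfy. For the hierarchical Dirichlet process with root concentration $c_0$ and fixed $d\ge2$, the rate is $\{c_0/(c_0+2)\}^H$ in place of $\{c_0/(c_0+1)\}^H$. If the root has a positive discount, and under one more regularity condition met by the same examples, we obtain exact asymptotics as both $d$ and $H$ diverge.

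**Keywords:** Bayesian nonparametrics; Hierarchical Dirichlet process; Optimal coupling; Pitman–Yor process; Truncation error.

## 1 Introduction

Observations collected in $d$ related groups are commonly modeled as partially exchangeable, with group distributions that share the atoms of one discrete random measure. In the hierarchical NRMI-PY process of Lijoi, Prünster and Rigon (2020), henceforth LPR, one has

$$
(X_{li}\mid\tilde p_l)\overset{\rm ind}{\sim}\tilde p_l,\qquad
(\tilde p_l\mid\tilde p_0)\overset{\rm iid}{\sim}{\rm NRMI}(c,\rho,\tilde p_0),\qquad
\tilde p_0\sim{\rm PY}(\sigma_0,c_0,P_0), \tag{1}
$$

for $l=1,\dots,d$. The root $\tilde p_0$ is a Pitman–Yor process, and the groups are normalized random measures with independent increments. The hierarchical Dirichlet process (HDP) of Teh et al. (2006) is the best known case. For the distribution theory of such priors see Camerlenghi et al. (2019).

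LPR obtain a blocked Gibbs sampler by truncating $\tilde p_0$ at $H$ atoms. Their Theorem 1 bounds the total variation distance between $\tilde p_l$ and its truncation by the discarded mass, whose variance they compute and whose mean is

$$
\mathcal R_1(H)=\prod_{h=1}^H\frac{c_0+\sigma_0h}{c_0+\sigma_0(h-1)+1}. \tag{2}
$$

Bounding the error by the discarded mass goes back to Muliere and Tardella (1998) and Ishwaran and James (2001). It was developed for general series representations by Campbell et al. (2019), for random truncation levels by Arbel et al. (2019), and for nested models by Denti et al. (2023). Other work changes the approximation. Zhang and Dassios (2023) truncate ranked weights, Nguyen et al. (2024) study independent finite approximations, including one for a variant of the HDP, and Mena et al. (2026) give exact representations with a random number of atoms. Ascolani (2026) derives posterior guarantees for truncated Dirichlet process mixtures when the data come from a finite mixture. To our knowledge, (2) remains the best available bound for the truncated measures in (1), and no matching lower bound has been given.

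A sampler uses only the law of the truncated process, whereas (2) measures one particular coupling of that law with the exact one. We therefore study the best coupling. This gives a Wasserstein distance between laws of random measures, of the kind used by Nguyen (2016) and by Catalano and Lavenant (2024). The latter also bound the error of the truncated Dirichlet process, with a Wasserstein ground metric in place of total variation.

Our upper bound rests on a simple observation. Truncation moves all the discarded mass to a single atom, and the law is unchanged if this is the atom that already carries the most mass. The error then comes only from the remaining discarded atoms. Theorem 1 shows that this improves (2) for every $\rho$, and improves its order whenever $d$ is fixed. Theorem 2, the main result, shows that for $d\ge2$ and under a second moment condition no coupling does better by more than a constant factor, uniformly in $d$ and $H$. Theorem 3 gives exact asymptotics as $d,H\to\infty$, for $\sigma_0>0$ and under a further regularity condition.

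Section 2 sets up the model. Section 3 contains the results on the truncation error, and Section 4 gives a second-order bound for samples and mixture models. Proofs are in the Appendix.

## 2 Preliminaries and background

### 2.1 Hierarchical processes and their truncation

Fix $\sigma_0\in[0,1)$, $c_0>-\sigma_0$ and a diffuse probability measure $P_0$ on a Polish space. The root is $\tilde p_0=\sum_{h\ge1}\pi_h\delta_{\phi_h}$, where

$$
\pi_h=v_h\prod_{i<h}(1-v_i),\qquad v_h\sim{\rm Beta}(1-\sigma_0,c_0+h\sigma_0),\qquad \phi_h\sim P_0,
$$

and all the $v_h$ and $\phi_h$ are independent. The law of $\boldsymbol\pi=(\pi_h)$ is denoted by ${\rm GEM}(\sigma_0,c_0)$.

Let $(q_{lj})_{j\ge1}$, $l=1,\dots,d$, be iid random probability vectors, independent of the root. Given these and the root, let the $Z_{lj}$ be iid with law $\boldsymbol\pi$. In the language of Teh et al. (2006), the pair $(l,j)$ is a *table*, with *weight* $q_{lj}$ and *label* $Z_{lj}$. Set

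$$
\tilde p_l=\sum_{h\ge1}w_{lh}\delta_{\phi_h},\qquad w_{lh}=\sum_{j:Z_{lj}=h}q_{lj}.
$$

Model (1) is the case where the $q_{lj}$ are the normalized jumps of a completely random measure with jump intensity $c\rho$. We allow any law for the table weights, so hierarchical Pitman–Yor processes are included.

Throughout, $H\ge2$. Setting $v_H=1$ gives the truncated prior of LPR, which is the law of $\tilde{\boldsymbol p}^H=(\tilde p_1^H,\dots,\tilde p_d^H)$ with

$$
\tilde p_l^H=\sum_{h<H}w_{lh}\delta_{\phi_h}+\Big(\sum_{h\ge H}w_{lh}\Big)\delta_{\phi_H}. \tag{3}
$$

We will use the notation

$$
R=\sum_{h\ge H}\pi_h,\qquad r=\mathbb E(R),\qquad
\omega_H=\mathbb E(1-v_H)=\frac{c_0+H\sigma_0}{1+c_0+(H-1)\sigma_0},
$$

so that $\mathcal R_1(H)=\omega_Hr$. The normalized tail $\boldsymbol\pi'=(\pi_{H-1+h}/R)_{h\ge1}$ is ${\rm GEM}(\sigma_0,c_0+(H-1)\sigma_0)$ and is independent of $R$. Since GEM weights are in size-biased order (Pitman, 2006, Chapter 3),

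$$
\mathbb E\sum_{h\ge1}(\pi_h')^2=\mathbb E(v_H)=1-\omega_H. \tag{4}
$$

### 2.2 The number of large tables

For $y\in(0,1)$ let

$$
N_l(y)=\#\{j:q_{lj}>y\},\qquad N(y)=\sum_{l=1}^dN_l(y),\qquad \Lambda(y)=\mathbb E\,N_1(y).
$$

Then $\int_0^1\Lambda(y)\,dy=1$. The sharp results need the following second moment condition.

**(A)** There is $A\ge1$ such that $\mathbb E[N_1(y)\{N_1(y)-1\}]\le A\,\Lambda(y)^2$ for all $y\in(0,1)$.

**Proposition 1.** *Condition (A) holds in each of the following cases.*

*(i) The table weights are ${\rm GEM}(\sigma,c)$, with $\sigma\in[0,1)$ and $c>-\sigma$. If $\sigma=0$, one can take $A=1$, and $\Lambda(y)\asymp\log(1/y)$ as $y\to0$. If $\sigma>0$, then $\Lambda(y)\asymp y^{-\sigma}$ as $y\to0$.*

*(ii) The groups are NRMIs, the tail $\bar\rho(x)=\rho((x,\infty))$ is regularly varying at zero, and $\liminf_{x\to0}\bar\rho(x)/\log(1/x)>0$. In this case $\Lambda(y)\asymp\bar\rho(y)$ as $y\to0$.*

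Three types of behavior of $\Lambda$ near zero will be relevant:

- **Type I:** $\int_0^1\Lambda(y)^2dy<\infty$.
- **Type II:** $\Lambda(y)\asymp y^{-1/2}$.
- **Type III:** $\Lambda(y)\asymp y^{-\sigma}$ with $1/2<\sigma<1$.

**Example 1** (Generalized gamma process). Let $\rho(ds)\propto s^{-1-\sigma}e^{-\tau s}ds$, with $\sigma\in[0,1)$, $\tau\ge0$ and $\sigma+\tau>0$. Then (A) holds, and the type is I, II or III according as $\sigma<1/2$, $\sigma=1/2$ or $\sigma>1/2$. The same is true of Pitman–Yor groups with discount $\sigma$. Among the examples of LPR, the Dirichlet process is of type I, while the inverse Gaussian and $1/2$-stable processes are of type II.

## 3 The truncation error of the hierarchical process

### 3.1 A better coupling

The atoms are almost surely distinct, so $d_{\rm TV}(\tilde p_l,\tilde p_l^H)=\sum_{h>H}w_{lh}$. The bound of LPR is therefore an equality for the coupling (3), and any improvement must use another one.

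**Definition 1.** *The truncation error is*

$$
W_{d,H}=\inf\ \mathbb E\Big\{\frac1d\sum_{l=1}^dd_{\rm TV}(p_l,p_l')\Big\},
$$

*where the infimum is over all couplings in which $\boldsymbol p$ has the law of $\tilde{\boldsymbol p}=(\tilde p_1,\dots,\tilde p_d)$ and $\boldsymbol p'$ has the law of $\tilde{\boldsymbol p}^H$.*

Thus $W_{d,H}$ bounds the prior bias of every functional that is $1$-Lipschitz for the average total variation distance. Theorem 1 of LPR gives $W_{d,H}\le\mathcal R_1(H)$.

Let $h^*$ be the smallest maximizer of $\sum_lw_{lh}$ over $h\ge H$, and define $\hat p_l^H$ as in (3) with $\phi_H$ replaced by $\phi_{h^*}$.

**Theorem 1.** *Let $d\ge1$ and let the table weights have any law. Then $(\hat p_1^H,\dots,\hat p_d^H)$ has the law of $\tilde{\boldsymbol p}^H$, and almost surely*

$$
\sum_{l=1}^d d_{\rm TV}(\tilde p_l,\hat p_l^H)\le\sum_{l=1}^d d_{\rm TV}(\tilde p_l,\tilde p_l^H).
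$$

*For each $l$,*

$$
\mathbb E\,d_{\rm TV}(\tilde p_l,\hat p_l^H)\le U_{d,H}:=\frac{\omega_H}{d}\int_0^1\mathbb E\big\{RN(y)-1+(1-R)^{N(y)}\big\}dy<\mathcal R_1(H),
$$

*and $U_{d,H}/\mathcal R_1(H)\to0$ as $H\to\infty$ with $d$ fixed. If $d\ge2$, then also $W_{d,H}\ge\omega_H\mathbb E(R^2)/2$.*

**Example 2** (Truncated HDP). For the HDP and $d\ge2$, Theorem 1 yields the explicit bounds

$$
\frac{c_0}{2(c_0+1)}\Big(\frac{c_0}{c_0+2}\Big)^{H-1}\le W_{d,H}\le d(1+2c\log2)\,\frac{c_0}{2(c_0+1)}\Big(\frac{c_0}{c_0+2}\Big)^{H-1}. \tag{5}
$$

The simulation study of LPR uses $c=18$, $c_0=13$, $d=5$ and $H=250$. There $\mathcal R_1(H)\approx9\times10^{-9}$, while (5) places $W_{d,H}$ between $1.5\times10^{-16}$ and $2.1\times10^{-14}$.

### 3.2 The order of the error

The error turns out to depend on the table weights essentially through $\Lambda$ alone. Define

$$
\Psi(t)=\int_0^1\big\{t\Lambda(y)-1+e^{-t\Lambda(y)}\big\}dy,\qquad
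\Phi(t)=\int_0^1\min\{t\Lambda(y),t^2\Lambda(y)^2\}\,dy.
$$

These satisfy $\Phi/e\le\Psi\le\Phi$, because the same inequalities hold for the integrands. Put

$$
\mathcal E_{d,H}=\frac1d\,\mathbb E\,\Psi(dR).
$$

**Theorem 2.** *Assume (A). There is a constant $K$, depending only on $A$, $\sigma_0$ and $c_0$, such that for all $d\ge2$ and $H\ge2$*

$$
K^{-1}\,\mathcal E_{d,H}\le W_{d,H}\le U_{d,H}\le eA\,\mathcal E_{d,H}.
$$

Hence the coupling of Theorem 1 is optimal up to a constant factor, however $d$ and $H$ are related. When $\sigma_0>0$, write $\alpha=(1-\sigma_0)/\sigma_0$.

**Corollary 1.** *Assume (A). For fixed $d\ge2$, as $H\to\infty$, the orders are as follows.*

| | $\sigma_0=0$ | $\sigma_0>0$ |
|---|---|---|
| Bound $\mathcal R_1(H)$ of LPR | $\{c_0/(c_0+1)\}^H$ | $H^{-\alpha}$ |
| $W_{d,H}$, type I | $\{c_0/(c_0+2)\}^H$ | $H^{-2\alpha}$ |
| $W_{d,H}$, type II | $H\{c_0/(c_0+2)\}^H$ | $H^{-2\alpha}\log H$ |
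| $W_{d,H}$, type III | $\{c_0/(c_0+1/\sigma)\}^H$ | $H^{-\alpha/\sigma}$ |

*If $\sigma_0>0$, then $W_{d,H}\asymp\Phi(dH^{-\alpha})/d$ uniformly in $d,H\ge2$.*

For Dirichlet groups under a root with $\sigma_0>0$, and fixed $d$, accuracy $\varepsilon$ requires $H\asymp\varepsilon^{-1/(2\alpha)}$. This is the square root of the level prescribed by (2). For the inverse Gaussian and $1/2$-stable groups, the logarithmic factor is part of the true rate.

### 3.3 Exact asymptotics with many groups

The function $\Theta(t)=\Phi(t)/t$ is positive and nondecreasing, and it tends to zero as $t\to0$. Consider the condition

**(B)** $\ \sup_{0<t\le1}\Theta(\varepsilon t)/\Theta(t)\to0$ as $\varepsilon\to0$.

It holds for each of the types I, II and III; see Appendix A.5.

**Theorem 3.** *Assume $\sigma_0>0$, (A) and (B). Along any sequence with $\min(d,H)\to\infty$,*

$$
W_{d,H}/\mathcal E_{d,H}\to1 .
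$$

*Along such a sequence, $W_{d,H}/\mathcal R_1(H)\to0$ if and only if $dH^{-\alpha}\to0$, and $W_{d,H}/\mathcal R_1(H)\to1$ if and only if $dH^{-\alpha}\to\infty$.*

In this setting, the bound of LPR is asymptotically exact precisely when the number of groups is much larger than $H^\alpha$.

**Remark 1.** The lower bounds concern the truncated prior (3), and make no claim about other priors with $H$ atoms. Their proofs use $d\ge2$. The constant $K$ in Theorem 2 has not been optimized, so $U_{d,H}$ and (5) are the bounds to use when choosing $H$.

## 4 Hierarchical mixture models

The same idea applies to the law of a sample. Let $X$ and $X^H$ be samples of sizes $n_1,\dots,n_d$ from the exact and the truncated model. Each observation in group $l$ can be generated by selecting table $(l,j)$ with probability $q_{lj}$. Let $T$ be the total number of distinct tables selected.

**Theorem 4.** *For any $d\ge1$ and any law of the table weights,*

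$$
d_{\rm TV}\{\mathcal L(X),\mathcal L(X^H)\}\le\tfrac12\,\omega_H\,\mathbb E(R^2)\,\mathbb E\{T(T-1)\}. \tag{6}
$$

*Equality holds for a sample of two observations from different groups. For Dirichlet groups with concentration $c$,*

$$
\mathbb E\{T(T-1)\}\le\Big[\sum_{l=1}^d\{1+c\log(1+n_l/c)\}\Big]^2 .
$$

If the data $Y_{li}$ are drawn from a kernel with parameter $X_{li}$, then (6) also bounds the distance between the two marginal laws of the data, since applying a kernel cannot increase total variation. By comparison, the argument of Ishwaran and James (2001) gives $\mathcal R_1(H)\sum_ln_l$. The bound (6) is of second order in the discarded mass, and for Dirichlet groups it is polylogarithmic in the sample sizes. We do not claim that it is sharp for large samples.

## A Appendix

We write $m=m(y)=d\Lambda(y)$. An integral with no stated range or variable is over $y\in(0,1)$. The letter $K$ denotes a constant that depends only on $A,\sigma_0,c_0$ and may change from line to line.

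### A.1 Proof of Proposition 1

(i) Let $V_1\sim{\rm Beta}(1-\sigma,c+\sigma)$ and $V_2\sim{\rm Beta}(1-\sigma,c+2\sigma)$ be independent. The first two size-biased picks from the table weights are distributed as $V_1$ and $(1-V_1)V_2$. Hence $\Lambda(y)=\mathbb E(V_1^{-1};V_1>y)$, which gives the stated orders, and

$$
\mathbb E[N_1(y)\{N_1(y)-1\}]=\mathbb E\Big\{\frac1{V_1V_2};\,V_1>y,\ (1-V_1)V_2>y\Big\}\le\Lambda(y)\,\mathbb E(V_2^{-1};V_2>y).
$$

The density of $V_2$ is at most $A$ times that of $V_1$, where $A={\rm B}(1-\sigma,c+\sigma)/{\rm B}(1-\sigma,c+2\sigma)$. This proves (A), with $A=1$ if $\sigma=0$.

(ii) For $y\ge1/2$ we have $N_1(y)\le1$, so assume $y<1/2$. Let $\zeta$ be the total mass of the completely random measure. The Mecke formula for its Poisson process of jumps gives

$$
\Lambda(y)=c\,\mathbb E\,\bar\rho\Big(\frac{y\zeta}{1-y}\Big),\qquad
\mathbb E[N_1(y)\{N_1(y)-1\}]\le c^2\,\mathbb E\{\bar\rho(y\zeta)^2\}.
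$$

Let $-\sigma$ be the index of $\bar\rho$. By assumption, $\bar\rho(x)\ge\eta\log(1/x)$ near zero for some $\eta>0$, and for every $\eta$ if $\sigma>0$. Since $\mathbb P(\zeta\le x)\le e^{-c\bar\rho(x)}$, there is $\gamma>\sigma$ with $\mathbb E(\zeta^{-2\gamma})<\infty$.

By Potter's bound (Bingham et al., 1987, Theorem 1.5.6), there is $x_0>0$ such that $\bar\rho(ux)\le2u^{-\gamma}\bar\rho(x)$ for $u\le1$ and $x\le x_0$. Therefore

$$
\bar\rho(y\zeta)\le2\max\{1,(x_0/\zeta)^\gamma\}\,\bar\rho(x_0y).
$$

In the other direction, $\Lambda(y)\ge c\,\mathbb P(\zeta\le x_0/2)\,\bar\rho(x_0y)$. This probability is positive: for small $\varepsilon$, the jumps below $\varepsilon$ have a sum with mean less than $x_0/2$, and independently there is a positive chance of no larger jump. These bounds give (A) and $\Lambda(y)\asymp\bar\rho(x_0y)\asymp\bar\rho(y)$. ∎

### A.2 Auxiliary results

Mark each table independently with probability $t\in(0,1]$. In group $l$, let $S_l$ be the total marked weight, let $M_l$ be the largest marked weight (zero if there is none), and let $N_l^t(y)$ be the number of marked tables with weight above $y$. Put $N^t=\sum_lN_l^t$ and

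$$
\Delta(t)=\mathbb E\Big(\sum_lS_l-\max_lS_l\Big),\qquad
\Delta^*(t)=\mathbb E\Big(\sum_lS_l-\max_lM_l\Big).
$$

Writing each weight as $q=\int\mathbf 1(q>y)\,dy$, we get

$$
\Delta^*(t)=\int\mathbb E(N^t-1)_+=\int\mathbb E\{tN-1+(1-t)^N\}. \tag{7}
$$

We have $\mathbb EN^t=mt$, and under (A), by independence of the groups,

$$
\mathbb E\{N^t(N^t-1)\}\le t^2\{d(d-1)+dA\}\Lambda^2\le A(mt)^2. \tag{8}
$$

**Lemma 1.** *Assume (A) and $d\ge2$, and let $a=1/(20A^2)$. Then*

$$
a\int\min(1,mt)^2\le\Delta(t)\le\Delta^*(t)\le\int\min\{mt,A(mt)^2/2\}, \tag{9}
$$

$$
\Psi(dt)-2Ad\,\Phi(t)\le\Delta(t)\le\Delta^*(t)\le\Psi(dt)+Ad\,\Phi(t). \tag{10}
$$

*Proof.* Clearly $\Delta\le\Delta^*$. The last bound in (9) follows from (7), (8) and $(n-1)_+\le\min\{n,n(n-1)/2\}$.

Let $\lambda=t\Lambda(y)$ and $\theta=\mathbb P\{N_1^t(y)\ge1\}$. The sum minus the maximum of a vector is nondecreasing in each coordinate, so $\Delta(t)\ge\mathbb E(\sum_lM_l-\max_lM_l)$. The number of groups with $M_l>y$ is binomial with parameters $d$ and $\theta$. Together with (7), this gives

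$$
\Delta(t)\ge\int\{d\theta-1+(1-\theta)^d\},\qquad
\Delta^*(t)=\int\{d\lambda-1+(1-\theta)^d\}. \tag{11}
$$

By the Cauchy–Schwarz inequality and (A), $\theta\ge\lambda/(1+A\lambda)$. Hence $d\theta\ge z:=\min(1,mt)/(2A)$, where $z\le1/2$. The first integrand in (11) increases with $\theta$, so it is at least

$$
z-1+(1-z/d)^d\ge\binom d2\frac{z^2}{d^2}-\binom d3\frac{z^3}{d^3}\ge\frac{z^2}4\Big(1-\frac z3\Big)\ge\frac{z^2}5 .
$$

This proves (9).

Both $\lambda-\theta=\mathbb E(N_1^t-1)_+$ and $\lambda-1+e^{-\lambda}$ lie between $0$ and $A\min(\lambda,\lambda^2)$. Thus $|1-\theta-e^{-\lambda}|\le A\min(\lambda,\lambda^2)$, and so $|(1-\theta)^d-e^{-d\lambda}|\le dA\min(\lambda,\lambda^2)$. Substitution in (11) gives (10). ∎

The lower bounds come from four test functionals. For a vector $\boldsymbol p$ of discrete probability measures with average $\bar p$, and $\tau>0$, let

$$
F_0(\boldsymbol p)=\frac{1}{2d(d-1)}\sum_{l\ne l'}\sum_xp_l\{x\}p_{l'}\{x\},\qquad
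F_1(\boldsymbol p)=\frac1d\sum_x\max_lp_l\{x\},
$$

$$
F_2(\boldsymbol p)=\sum_x\min(\bar p\{x\},\tau),\qquad
F_3(\boldsymbol p)=\min_{|S|\le H}\bar p(S^c).
$$

**Lemma 2.** *For $d\ge2$ and each $k$, one has $W_{d,H}\ge|\mathbb EF_k(\tilde{\boldsymbol p})-\mathbb EF_k(\tilde{\boldsymbol p}^H)|$. Moreover,*

$$
d\,W_{d,H}\ge\mathbb E\Big\{\Delta(R)-\sum_{h\ge H}\Delta(\pi_h)\Big\}, \tag{12}
$$

*and the variable in braces is nonnegative.*

*Proof.* Each functional satisfies

$$
F_k(\boldsymbol p)-F_k(\boldsymbol p')\le\frac1d\sum_l\sum_x(p_l\{x\}-p_l'\{x\})_+=\frac1d\sum_ld_{\rm TV}(p_l,p_l').
$$

For $F_0$, use $uv-u'v'\le(u-u')_++(v-v')_+$ on $[0,1]$; the other cases are immediate. Taking expectations under an arbitrary coupling proves the first claim.

The difference of expectations can be evaluated under (3), where

$$
d\{F_1(\tilde{\boldsymbol p})-F_1(\tilde{\boldsymbol p}^H)\}=\sum_{h\ge H}\max_lw_{lh}-\max_l\sum_{h\ge H}w_{lh}\ge0.
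$$

Given $\boldsymbol\pi$, the tables with label $h$ form a marking with $t=\pi_h$, and those with label at least $H$ form a marking with $t=R$. Since $\mathbb E\max_lS_l=dt-\Delta(t)$, the conditional expectation of the last display is the variable in (12). ∎

**Lemma 3.** *(i) For $\varepsilon\in(0,1)$, the event $\mathcal M_\varepsilon=\{\max_{h\ge H}\pi_h\le\varepsilon R\}$ is independent of $R$, and $p(\varepsilon):=\inf_H\mathbb P(\mathcal M_\varepsilon)>0$.*

*(ii) If $\sigma_0>0$, then $r\asymp H^{-\alpha}$, and there is $B=B(\sigma_0,c_0)\ge1$ such that $\mathbb E(R^2)\le Br^2$ for all $H$. Moreover, $\mathbb P(R\ge r/2)\ge1/(4B)$ and, for all $s>0$,*

$$
\Phi(sr)/e\le\mathbb E\,\Psi(sR)\le\mathbb E\,\Phi(sR)\le(1+B)\Phi(sr). \tag{13}
$$

*Proof.* (i) The event depends only on $\boldsymbol\pi'$. It occurs if $v_H,\dots,v_{H+n-1}$ all lie in $[\varepsilon/2,\varepsilon]$, where $(1-\varepsilon/2)^n\le\varepsilon$, so it has positive probability. If $\sigma_0=0$, this probability does not depend on $H$. If $\sigma_0>0$, it is at least $1-(1-\omega_H)/\varepsilon^2$ by (4), and this tends to one.

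(ii) The order of $r$ follows from (2). With $c_h=c_0+h\sigma_0$,

$$
\frac{\mathbb E(R^2)}{r^2}=\prod_{h<H}\Big\{1+\frac{1-\sigma_0}{c_h(c_h+2-\sigma_0)}\Big\},
$$

and the infinite product converges. The probability bound is the Paley–Zygmund inequality. The lower bound in (13) follows from the convexity of $\Psi$, and the upper bound from $\Phi(ut)\le(u+u^2)\Phi(t)$. ∎

### A.3 Proof of Theorem 1 and of (5)

The index $h^*\ge H$ is a function of the $w_{lh}$, which are independent of the atoms. Given the $w_{lh}$, the variables $\phi_1,\dots,\phi_{H-1},\phi_{h^*}$ are therefore iid with law $P_0$. This proves the equality in law. Furthermore,

$$
\sum_ld_{\rm TV}(\tilde p_l,\hat p_l^H)=\min_{k\ge H}\ \sum_{h\ge H,\,h\ne k}\ \sum_lw_{lh}. \tag{14}
$$

The choice $k=H$ gives the almost sure inequality.

Call a table a *tail table* if its label is at least $H$. If there are none, (14) vanishes. Otherwise take $k$ to be the label of the heaviest tail table, breaking ties by the table index. Condition on $R$, on the table weights and on the set of tail tables. The labels of the tail tables are then generated from $\boldsymbol\pi'$, which is independent of the conditioning variables. By (4), each other tail table has a label different from $k$ with probability $\omega_H$. Hence (14) has mean at most $\omega_H\mathbb E\Delta^*(R)$, which equals $d\,U_{d,H}$ by (7). The construction is symmetric in the groups, so each term has mean at most $U_{d,H}$.

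Since $\int\mathbb EN=d$,

$$
\mathcal R_1(H)-U_{d,H}=\frac{\omega_H}d\int\mathbb E\{1-(1-R)^N\}>0 .
$$

Next, $0\le\{tN-1+(1-t)^N\}/t\le\min(N,tN^2)$, so $\Delta^*(t)/t\to0$ as $t\to0$ by dominated convergence. As $\Delta^*(t)\le dt$, for any $t_0\in(0,1)$

$$
\frac{U_{d,H}}{\mathcal R_1(H)}=\frac{\mathbb E\Delta^*(R)}{dr}\le\sup_{t\le t_0}\frac{\Delta^*(t)}{dt}+\frac{\mathbb E(R^2)}{t_0r}.
$$

Here $\mathbb E(R^2)/r=\prod_{h<H}\{1-(1-\sigma_0)/(c_0+h\sigma_0+2-\sigma_0)\}\to0$. Letting $H\to\infty$ and then $t_0\to0$ proves the limit.

For the lower bound, use $F_0$ in Lemma 2. Given $\boldsymbol\pi$, the vectors $(w_{lh})_h$ are independent with mean $\boldsymbol\pi$. By (4),

$$
\mathbb E\{F_0(\tilde{\boldsymbol p}^H)-F_0(\tilde{\boldsymbol p})\}=\frac12\mathbb E\Big(R^2-\sum_{h\ge H}\pi_h^2\Big)=\frac{\omega_H}2\mathbb E(R^2). \qquad ∎
$$

For the HDP, $\omega_H=c_0/(c_0+1)$, $\mathbb E(R^2)=\{c_0/(c_0+2)\}^{H-1}$ and $A=1$. By (9), $U_{d,H}\le\frac d2\omega_H\mathbb E(R^2)\int\Lambda^2$. If $V,V'$ are independent ${\rm Beta}(1,c)$ variables and $\psi$ is the digamma function, then

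$$
\int\Lambda^2=\mathbb E\frac1{\max(V,V')}=2c\{\psi(2c)-\psi(c)\}=2c\log2+c\{\psi(c+\tfrac12)-\psi(c)\}.
$$

The last term is at most $c\{\psi(c+1)-\psi(c)\}=1$, which proves (5).

### A.4 Proof of Theorem 2

By (9), $d\,U_{d,H}\le A\,\mathbb E\Phi(dR)\le eA\,\mathbb E\Psi(dR)$. This is the upper bound.

For the lower bound, define for $C\ge1$

$$
Q(m)=\mathbb E\{\min(1,mR)^2\},\qquad D_C(m)=\mathbb E(mR;\,mR>C).
$$

Both are at most $m$, and so are integrable in $y$. Since $\min(x,x^2)\le C\min(1,x)^2+x\mathbf 1(x>C)$,

$$
d\,\mathcal E_{d,H}\le\mathbb E\Phi(dR)\le C\int Q(m)+\int D_C(m). \tag{15}
$$

The term $Q$ is detected by $F_1$, which compares the groups with each other. The term $D_C$ comes from levels $y$ at which many tables fall in the tail, and it requires $F_2$ or $F_3$.

**Step 1: the term $Q$.** Let $\varepsilon=a/(2AC^2)$. On $\mathcal M_\varepsilon$ we have $\sum_{h\ge H}\pi_h^2\le\varepsilon R^2$. By (9),

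$$
\sum_{h\ge H}\Delta(\pi_h)\le\int\min\{mR,A\varepsilon(mR)^2\}\le\int\Big\{\frac a2\min(1,mR)^2+mR\,\mathbf 1(mR>C)\Big\}.
$$

Restrict the nonnegative variable in (12) to $\mathcal M_\varepsilon$, and bound $\Delta(R)$ from below by (9). Lemma 3(i) then gives

$$
\frac a2\int Q(m)-\int D_C(m)\le\frac{d\,W_{d,H}}{p(\varepsilon)}. \tag{16}
$$

It suffices to find $C$, depending only on $A,\sigma_0,c_0$, such that

$$
\int D_C(m)\le\frac a4\int Q(m)+K\,d\,W_{d,H}. \tag{17}
$$

Indeed, (16) and (17) bound both integrals in (15) by $K\,d\,W_{d,H}$.

Let $n_h(y)$ be the number of tables with label $h$ and weight above $y$. Then $\sum_lw_{lh}=\int n_h$.

**Step 2: proof of (17) when $\sigma_0>0$.** By Lemma 3(ii), $Q(m)\ge\min(1,mr)^2/(16B)$. If $mr\le8$, then

$$
D_C(m)\le B(mr)^2/C\le1024B^2Q(m)/C.
$$

Take $C=4096B^2/a$, so that this is at most $aQ(m)/4$. On the set $Y=\{y:m(y)r>8\}$, use $D_C(m)\le mr$. It remains to prove that $I:=\int_Ymr\,dy$ is at most $K\,d\,W_{d,H}$, and we may assume $I>0$.

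Take $\tau=I/(8d)$ in $F_2$, and put $G=d\{F_2(\tilde{\boldsymbol p})-F_2(\tilde{\boldsymbol p}^H)\}$. Subadditivity of $\min(\cdot,\tau)$ gives $G\ge0$. Also,

$$
G\ge\sum_{h\ge H}\min\Big(\int n_h,\frac I8\Big)-\frac I8\ge\int_Y\sum_{h\ge H}\min\Big(n_h,\frac{mr}8\Big)dy-\frac I8 .
$$

For an integer $n\ge0$ and $u\ge1$, one has $\min(n,u)\ge n-n(n-1)/u$. Applying this with $u=mr/8$ and using (8),

$$
\mathbb E(G\mid\boldsymbol\pi)\ge\int_Y\Big(mR-\frac{8Am}r\sum_{h\ge H}\pi_h^2\Big)dy-\frac I8 .
$$

Let $\varepsilon'=1/(128AB)$, and consider the event $\mathcal M_{\varepsilon'}\cap\{r/2\le R\le8Br\}$. By Lemma 3 and Markov's inequality, its probability is at least $p(\varepsilon')/(8B)$. On this event the integrand is at least $mR(1-64AB\varepsilon')=mR/2\ge mr/4$, so $\mathbb E(G\mid\boldsymbol\pi)\ge I/8$. Lemma 2 now gives

$$
d\,W_{d,H}\ge\mathbb E(G)\ge p(\varepsilon')I/(64B),
$$

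which proves (17).

**Step 3: proof of (17) when $\sigma_0=0$.** Here $R$ is spread over many scales, and we use $F_3$. Let $L_H(n)$ be the expected number of items outside the $H$ largest blocks of an Ewens partition of $n$ items with parameter $c_0$. It is nondecreasing in $n$, because these partitions are consistent as $n$ varies.

We have $F_3(\tilde{\boldsymbol p}^H)=0$, while

$$
d\,F_3(\tilde{\boldsymbol p})=\min_{|S|\le H}\sum_{h\notin S}\int n_h\ge\int\min_{|S|\le H}\sum_{h\notin S}n_h .
$$

Given $N(y)$, the counts $n_h(y)$ are the block sizes of an Ewens partition of $N(y)$ items. If $m\ge1$, then (8) and the Paley–Zygmund inequality give $\mathbb P\{N(y)\ge m/2\}\ge1/(8A)$. By Lemma 2,

$$
d\,W_{d,H}\ge\int\mathbb E\,L_H(N)\ge\frac1{8A}\int_{\{m\ge1\}}L_H(\lceil m/2\rceil)\,dy .
$$

Since $D_C(m)=0$ for $m\le C$, inequality (17) follows from the next lemma, with $C$ large enough that $(c_0+2)/C\le a/4$. This completes the proof of Theorem 2. ∎

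**Lemma 4.** *Let $\sigma_0=0$, $\delta=1/(40c_0+64)$ and $C\ge e^4/\delta^2$. For all $m>C$ and $H\ge2$,*

$$
D_C(m)\le\frac{c_0+2}C\,Q(m)+K\,L_H(\lceil m/2\rceil),
$$

*where $K$ depends only on $c_0$.*

*Proof.* Put $k=H-1$. The variable $-\log R$ has the gamma density $f(s)=c_0^ks^{k-1}e^{-c_0s}/(k-1)!$. With $g(s)=e^{-s}f(s)$ and $s_m=\log m$,

$$
D_C(m)=m\int_0^{s_m-\log C}g(s)\,ds .
$$

Let $s_0=(k-1)/(c_0+2)$. The derivative of $\log g$ is at least $-(c_0+1)$ everywhere, and at least $1$ on $(0,s_0]$.

*Case $s_m\le s_0$.* For $s\le s_m$ we have $g(s)\le g(s_m)e^{s-s_m}$, so $D_C(m)\le m\,g(s_m)/C$. On the other hand,

$$
Q(m)\ge m\int_{s_m}^\infty e^{s_m-s}g(s)\,ds\ge\frac{m\,g(s_m)}{c_0+2}.
$$

This proves the claim in the first case.

*Case $s_m>s_0$.* Let $s'=s_m-\frac12\log C$ and $s_1=1+s_0/4$. Since $s_m>\log C$, we have $s'\ge s_m/2\ge s_0/2$. The function $g$ increases on $(0,s_0]$, and $g(s)\le e^{c_0+1}g(s+1)$. Hence

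$$
D_C(m)\le2m\int_{s_0/4}^{s'}g(s)\,ds\le2e^{c_0+1}m\int_{s_1}^{s'+1}g(s)\,ds. \tag{18}
$$

Note also that $s_1\ge\beta(H+1)$, where $\beta=1/(4c_0+8)$.

Put $n=\lceil m/2\rceil$ and $b=\lceil\delta m\rceil$, so that $b\le2\delta m\le n\le m$. Let $\xi_1,\dots,\xi_n$ be independent Poisson variables with means $c_0/i$. We use the conditioning relation for the Ewens formula (Arratia et al., 2003): for $n'\le n$, conditionally on $\sum_ii\xi_i=n'$, the $\xi_i$ are distributed as the numbers of blocks of size $i$ in an Ewens partition of $n'$ items.

Define

$$
\Xi_j=\sum_{i=j}^b\xi_i,\qquad \lambda_j=\mathbb E\,\Xi_j,\qquad
\mathcal G=\Big\{\xi_i=0\text{ for }b<i\le n,\ \ \sum_{i\le b}i\xi_i\le n\Big\}.
$$

On $\mathcal G$, the size of the $(H+1)$th largest block is the number of $j\le b$ with $\Xi_j\ge H+1$. Since $L_H$ is nondecreasing,

$$
L_H(n)\ge\sum_{j=1}^b\mathbb P(\Xi_j=H+1,\ \mathcal G). \tag{19}
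$$

For $s\in[s_1,\log b-1]$, take $j=\lceil be^{-s-1}\rceil$. Then $be^{-s-1}\le j\le2be^{-s-1}$. From $\log(b/j)\le\lambda_j/c_0\le1+\log(b/j)$ we get $c_0s\le\lambda_j\le c_0(s+2)$. Therefore

$$
\mathbb P(\Xi_j=H+1)\ge e^{-c_0(s+2)}\frac{(c_0s)^{k+2}}{(k+2)!}\ge e^{-2c_0}c_0^2\beta^3f(s).
$$

Given $\Xi_j=H+1$, the sum $\sum_{i\le b}i\xi_i$ has mean

$$
c_0(j-1)+\frac{(H+1)c_0(b-j+1)}{\lambda_j}\le b\Big(c_0+\frac1\beta\Big)\le\frac m4\le\frac n2 .
$$

So it is at most $n$ with conditional probability at least $1/2$. Independently, $\xi_{b+1},\dots,\xi_n$ all vanish with probability at least $(b/n)^{c_0}\ge\delta^{c_0}$.

Write the sum in (19) as an integral over $u\in(0,b)$ with $j=\lceil u\rceil$, and substitute $u=be^{-s-1}$. This gives

$$
L_H(n)\ge\tfrac12\,\delta^{c_0}e^{-2c_0-1}c_0^2\beta^3\,b\int_{s_1}^{\log b-1}g(s)\,ds .
$$

Finally, $b\ge\delta m$, and $C\ge e^4/\delta^2$ implies $\log b-1\ge s'+1$. Comparison with (18) proves the lemma. ∎

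### A.5 Proof of Corollary 1 and verification of (B)

For $0<t\le1$,

$$
\Phi(t)\asymp t^2\ \ \text{(type I)},\qquad
\Phi(t)\asymp t^2\log(e/t)\ \ \text{(type II)},\qquad
\Phi(t)\asymp t^{1/\sigma}\ \ \text{(type III)}.
$$

For type I, this follows from $t^2\Phi(1)\le\Phi(t)\le t^2\int\Lambda^2$. For the other types, split the integral at $y=t^{1/\sigma}$, with $\sigma=1/2$ for type II. The supremum in (B) is then at most a constant times $\varepsilon$, $\varepsilon\log(e/\varepsilon)$ or $\varepsilon^{1/\sigma-1}$, respectively. So (B) holds.

If $\sigma_0>0$, Theorem 2 and Lemma 3(ii) give $W_{d,H}\asymp\Phi(dr)/d\asymp\Phi(dH^{-\alpha})/d$. If $\sigma_0=0$ and $d$ is fixed, then $W_{d,H}\asymp\mathbb E\Phi(R)$, and the rates follow from

$$
\mathbb E(R^u)=\Big(\frac{c_0}{c_0+u}\Big)^{H-1},\qquad
\mathbb E\{R^2\log(1/R)\}=\frac{H-1}{c_0+2}\,\mathbb E(R^2). \qquad ∎
$$

### A.6 Proof of Theorem 3

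Let $\kappa=1-\omega_H$. Both $\kappa$ and $r$ tend to zero. By (9), Jensen's inequality applied to $\boldsymbol\pi'$, (4) and (13),

$$
\mathbb E\sum_{h\ge H}\Delta(\pi_h)\le A\,\mathbb E\int\min\{mR,\kappa(mR)^2\}=\frac A\kappa\,\mathbb E\Phi(\kappa dR)\le K\,dr\,\Theta(\kappa dr).
$$

By (13), we also have $d\,\mathbb E\Phi(R)\le K\,dr\,\Theta(r)$ and $d\,\mathcal E_{d,H}\ge dr\,\Theta(dr)/e$. Combining these bounds with (10), (12) and $d\,W_{d,H}\le\mathbb E\Delta^*(R)$ gives

$$
1-K\,\frac{\Theta(r)+\Theta(\kappa dr)}{\Theta(dr)}\le\frac{W_{d,H}}{\mathcal E_{d,H}}\le1+K\,\frac{\Theta(r)}{\Theta(dr)}. \tag{20}
$$

Let $t=\min(dr,1)$. Then $r=t\max(1/d,r)$ and $\Theta(dr)\ge\Theta(t)$, so $\Theta(r)/\Theta(dr)\to0$ by (B). Passing to subsequences, we may assume that $dr$ is either bounded or divergent.

If $dr\le M$ with $M\ge1$, then $\Theta(\kappa dr)/\Theta(dr)\le\Theta(\kappa Mt)/\Theta(t)\to0$. In this case (20) proves the claim.

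Now let $dr\to\infty$. The error $W_{d,H}$ is nondecreasing in $d$. Indeed, from any coupling one can keep the $d'$ groups with the smallest expected errors, and by exchangeability this is a coupling for $d'$ groups. Fix $M\ge1$ and put $d'=\lceil M/r\rceil$, which diverges and is eventually at most $d$. The bounded case applies to $(d',H)$. Since $t-1\le\Psi(t)\le t$,

$$
W_{d,H}\ge\{1-o(1)\}\,\mathcal E_{d',H}\ge\{1-o(1)\}(1-1/M)\,r\ge\{1-o(1)\}(1-1/M)\,\mathcal E_{d,H}.
$$

Letting $M\to\infty$ and using the upper bound in (20), we obtain $W_{d,H}/\mathcal E_{d,H}\to1$.

For the last assertion, note that $\mathcal R_1(H)/r\to1$ and $r\asymp H^{-\alpha}$. By (13), $\mathcal E_{d,H}/r\asymp\Theta(dr)$, which tends to zero if and only if $dr\to0$. If $dr\to\infty$, then $\mathcal E_{d,H}/r\to1$ because $t-1\le\Psi(t)\le t$. If $dr\le M$ along a subsequence, then Lemma 3(ii) and the concavity of $1-e^{-x}$ give

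$$
1-\frac{\mathcal E_{d,H}}r=\frac1{dr}\,\mathbb E\int(1-e^{-dR\Lambda})\ge\frac1{4BM}\int(1-e^{-M\Lambda/2})>0,
$$

so the ratio does not tend to one. ∎

### A.7 Proof of Theorem 4

Generate $X$ by selecting tables, so that each observation is the atom indexed by the label of its table. Let $h^\circ$ be the label of the first selected tail table, and put $h^\circ=H$ if there is none. Form $X^H$ by replacing every atom $\phi_h$ with $h\ge H$ by $\phi_{h^\circ}$. Given the labels and the selections, $\phi_1,\dots,\phi_{H-1},\phi_{h^\circ}$ are iid with law $P_0$. Hence $X^H$ is a sample from the truncated model.

The two samples coincide unless two selected tail tables have different labels. The selections are independent of the labels. By (4), any two distinct tables are tail tables with different labels with probability $\omega_H\mathbb E(R^2)$. A union bound over the pairs of selected tables proves (6).

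For two observations from different groups, $T=2$. The probabilities of a tie under the two models differ by exactly $\omega_H\mathbb E(R^2)$, so equality holds.

For Dirichlet groups, $T$ is a sum of independent Bernoulli variables with means $c/(c+i)$, for $0\le i<n_l$ and $1\le l\le d$ (Pitman, 2006, Chapter 3). Thus $\mathbb E\{T(T-1)\}\le(\mathbb ET)^2$ and $\mathbb ET\le\sum_l\{1+c\log(1+n_l/c)\}$. ∎
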